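# Minimax value reduction for multi-category D-learning with many treatments

Claude

*Autonomous unpublished manuscript*

**Abstract:** D-learning estimates an individual treatment rule (ITR) by regressing a transformed outcome on the covariates. Its value guarantee is derived from the total squared error of all treatment contrasts. With $K$ treatments and $s$-sparse linear contrasts, that guarantee requires a sample size of order $K^2s$. We determine the optimal dependence on $K$. If $S$ variables are prescriptive in total, the effective dimension is $\nu=\min\{S,s\sqrt K\}$, although there may be $Ks$ unknown coefficients. For bounded covariates, a compatibility condition and margin exponent $\alpha$, the minimax value reduction in high dimensions is

$$\min\Big\{(Ks^2/n)^{\frac{1+\alpha}{2}},\ (K\nu/n)^{\frac{2+2\alpha}{4+\alpha}}\Big\}$$

up to logarithmic factors. The main effect is not modelled, and the outcome needs only a bounded conditional second moment. The optimal rule uses exhaustive search. We also give a polynomial-time rule that replaces $K^2s$ by $K^{3/2}S$ under eigenvalue conditions.

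**Keywords and phrases:** Precision medicine, many treatments, margin condition, minimax rate, prescriptive variables.

## 1. Introduction

Precision medicine uses a patient's characteristics to choose among treatments. When drugs, doses and their combinations are all candidates, the number $K$ of treatments can be large. The number $p$ of covariates can be large too, while few of them are prescriptive, that is, interact with the treatment. An estimated ITR is judged by its value reduction, the expected outcome it loses relative to the optimal rule.

Qi and Liu [17] introduced D-learning and its multi-category version. Their Theorem 1 bounds the value reduction by a power of the total squared error of $K$ effect measures. Their main result for sparse linear rules, Theorem 3, combines this with a LASSO bound to give the rate $(\log p/n)^{(1+\alpha)/(2+\alpha)}$, in agreement with [18]. That theorem is stated for $K=2$. For general $K$, about $Ks$ coefficients are each learned from $n/K$ patients. The total squared error is then of order $K^2s/n$, even when all contrasts use the same variables; see [13].

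Later bounds also count every coefficient. This is true of angle-based D-learning with a group penalty [16], of sparse logistic classification [1, 2], and of sparse contextual bandit bounds such as [6] when each treatment has its own coefficients. A second approach controls the error pointwise and obtains the exponent $(1+\alpha)/2$ ([3, 8]). For the LASSO it uses the $l_1$ error, as in [12], and pays $s^2$ in place of $s$. For bounded covariates the two approaches give, apart from logarithms,

$$\min\Big\{(Ks^2/n)^{\frac{1+\alpha}{2}},\ (K^2s/n)^{\frac{1+\alpha}{2+\alpha}}\Big\}.\tag{1.1}$$

We know of no better published bound for this model.

In this paper, we show that the optimal rate is

$$\min\Big\{(Ks^2/n)^{\frac{1+\alpha}{2}},\ (K\nu/n)^{\frac{2+2\alpha}{4+\alpha}}\Big\},\qquad \nu=\min\{S,s\sqrt K\}.\tag{1.2}$$

Thus $K^2s$ can always be replaced by $K^{3/2}s$. It can be replaced by $Ks$ when the treatments share their prescriptive variables. The lower bound shows that sharing starts to help only when $S$ falls below $s\sqrt K$.

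The second exponent in (1.2) is the one that the covering arguments of [3] suggest for an $l_1$ ball. Our contribution is the dependence on $K$, $s$ and $S$. The main step is an estimator whose error splits into two parts. One is small at almost every covariate value, for all treatments at once. The other, summed over all $K$ treatments, is no larger than the error for a single treatment.

Section 2 describes the methods, and Section 3 states their theoretical properties. Section 4 discusses open questions. Proofs are in the appendix.

## 2. Direct learning with many treatments

We observe $n$ independent copies of $(X,A,R)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{1,\dots,K\}$, $K\ge2$, and outcome $R$. The propensity $\pi(k,x)=P(A=k\mid X=x)$ is known. Let $Q_k(x)=E[R\mid X=x,A=k]$ and $V(d)=EQ_{d(X)}(X)$, and let $d_0$ maximize $V$. The value reduction is

$$\mathcal R(d)=V(d_0)-V(d)=E\,r_d(X),\qquad r_d(x)=\max_kQ_k(x)-Q_{d(x)}(x).$$

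Let $\Delta(x)\ge0$ be the difference between the two largest of the $Q_k(x)$, and put $G(t)=P(\Delta(X)\le t)$. With $e_k$ denoting a coordinate vector, define

$$Y=\frac{R}{\pi(A,X)}\Big(e_A-\frac1K\mathbf 1\Big),\qquad F(x)=E[Y\mid X=x].$$

Then $F_k=Q_k-K^{-1}\sum_lQ_l$, and $KF_k$ is the effect measure of [17]. We make the following assumptions.

(i) $\|X\|_\infty\le1$.

(ii) $\pi(k,X)\ge c_\pi/K$ for all $k$, and $E[R^2\mid X,A]\le\sigma^2$.

(iii) $F(x)=B^{*\top}x$, where $B^*=(\beta_1,\dots,\beta_K)$ has at most $S$ nonzero rows and $\|\beta_k-\beta_l\|_0\le s$ for all $k,l$. Here $1\le s\le S\le p$.

(iv) With $\Sigma=EXX^\top$, we have $\|v\|_1^2\le\|v\|_0\,v^\top\Sigma v/\phi^2$ whenever $\|v\|_0\le2S$.

Assumption (iv) follows from the compatibility condition for $\Sigma$ on sets of size at most $2S$. For a confidence parameter $\delta\in(0,1)$, write

$$L=\log(npK/\delta),\qquad \lambda^2=KL/n,\qquad H=L\nu^2\lambda^4=L^3(K\nu/n)^2.$$

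The constants $C,c>0$ may change from line to line. They depend only on $\sigma,c_\pi,\phi$ and, where these appear, on $\alpha$ and $\rho$. The constants $C_1,C_2,C_3$ are of the same kind and are fixed sufficiently large, in that order.

### 2.1. Previous related methods

Suppose that $d$ maximizes scores which, after a common shift, are all within $e(x)$ of the $Q_k(x)$. Then

$$r_d(x)\le2e(x),\qquad\text{and either } r_d(x)=0\ \text{ or }\ r_d(x)\ge\Delta(x).\tag{2.1}$$

Consequently, for every $t>0$,

$$r_d(x)\le t\,\mathbb I(\Delta(x)\le t)+4e(x)^2/t.\tag{2.2}$$

The analyses in [16, 17, 18] in effect bound $e(x)^2$, a maximum over treatments, by a sum. If the covariate vector were sub-Gaussian in every direction, the maximum would cost only a factor $\log K$. Under (i), however, each contrast can concentrate its error on a different small subgroup of patients. The methods below control errors of this kind.

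### 2.2. Shared D-learning

Split the data into three subsamples $I_1,I_2,I_3$, each of size $n_1=\lfloor n/3\rfloor$. Assumption (ii) gives, with $\kappa=\sigma^2/c_\pi$,

$$E[(g^\top Y)^2\mid X]\le\kappa K\|g\|_2^2\qquad(g\in\mathbb R^K).\tag{2.3}$$

For vectors $g_i\in\mathbb R^K$ indexed by a subsample, and for $z\ge1$, let $\mathsf v=\kappa K\sum_i\|g_i\|_2^2$. Define $\Psi_z(g)$ as the sum of the terms $g_i^\top Y_i$, each clipped to $[-\sqrt{\mathsf v/z},\sqrt{\mathsf v/z}]$.

**Lemma 1.** *Let the $g_i$ depend only on the covariates of the subsample and on data outside it. Conditionally on these, with probability at least $1-2e^{-z}$,*

$$\Big|\Psi_z(g)-\sum_ig_i^\top F(X_i)\Big|\le4\sqrt{\mathsf vz}.$$

The method computes a pilot matrix $\tilde B$ and then corrects it. It uses the shared pilot if $\nu=S$, and the pairwise pilot otherwise. Ties are broken in a fixed way. If a step is undefined, the method returns a constant rule.

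#### 2.2.1. Pilot estimators

Let $\hat\Sigma=n_1^{-1}\sum_{i\in I_1}X_iX_i^\top$.

*Pairwise pilot.* On $I_1$, compute $\hat b_{jk}=\Psi_{3L}(g)$ with $g_i=X_{ij}(e_k-e_1)/n_1$. Set $\tilde\beta_1=0$. For $k\ge2$, let $\tilde\beta_k$ minimize $\|\hat b_{\cdot k}-\hat\Sigma v\|_\infty$ subject to $\|v\|_0\le s$.

*Shared pilot.* For a set $T$ of covariates, define on $I_1$ the clipped least squares prediction

$$\hat F_{T,k}(x)=\Psi_{3L}(g),\qquad g_i=a_{T,i}(x)e_k,\qquad a_{T,i}(x)=x_T^\top\hat\Sigma_{TT}^{-1}X_{i,T}/n_1.\tag{2.4}$$

Let $\eta=C_1\sqrt S\lambda$. For $|T|=S$, let $\mathcal C_T$ consist of the $p\times K$ matrices $B$ that vanish outside the rows $T$ and satisfy

$$\max_{i\in I_2}\|B^\top X_i-\hat F_T(X_i)\|_\infty\le\eta.$$

Let $\mathbb X$ be the design matrix of $I_2$. Each set $\mathbb X\mathcal C_T$ is compact and convex. Discard the empty ones.

Put $r=8\sqrt{3\kappa KSL}$. For each pair of sets at Frobenius distance greater than $r$, choose a matrix $\Gamma$ with $\|\Gamma\|_F=1$ such that the ranges of $\langle\Gamma,\cdot\rangle$ on the two sets are separated by a gap longer than $r$. Compute $\Psi_{3SL}$ on $I_2$, using the rows of $\Gamma$ as the $g_i$. The set on the same side of the midpoint of the gap as this statistic wins, and the other loses.

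Choose a set $\hat T$ that never loses, and let $\tilde B$ be any element of $\mathcal C_{\hat T}$. Tests between convex sets and their use in tournaments are classical; see [4, 7].

#### 2.2.2. Correction by value comparison

Fix a resolution $t\in(0,1]$, and let $D=\lfloor C_2L\nu^2\lambda^2/t^2\rfloor$. A correction is a matrix $(v_1,\dots,v_K)$ with

$$v_k=\frac{t}{16\sqrt{LD_k}}\sum_{l=1}^{D_k}\pm e_{j_{kl}},\qquad\sum_kD_k\le D,\tag{2.5}$$

where $v_k=0$ if $D_k=0$. Each correction gives a candidate rule $x\mapsto\arg\max_kx^\top(\tilde\beta_k+v_k)$. There are at most $(2pK+1)^D\le e^{DL}$ candidates. This is Maurey's sparsification [15], with one budget divided among the treatments.

If $D=0$, return the only candidate. Otherwise divide $I_3$ into $\lceil24DL\rceil$ equal blocks, discarding any remainder. Let $\hat V(d',d)$ be the median of the block means of $Y_{d'(X)}-Y_{d(X)}$. Following the median-of-means selection of [11, 14], return

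$$\hat d_t\in\arg\min_d\max_{d'}\hat V(d',d),\tag{2.6}$$

where $d$ and $d'$ range over the candidates.

### 2.3. A polynomial-time version

This version uses a bound $\rho$ on the upper sparse eigenvalue, specified in Theorem 3. It runs for $r_0=\lceil4\rho L/\phi^2\rceil$ rounds, starting from $T=\emptyset$. Divide $I_2$ into equal batches, giving each round $\lceil24L\rceil$ fresh pairs of batches. The batch size is $b\asymp n/L^2$.

In each batch, regress $Y$ on $X_T$ by least squares. Let $\hat\gamma_j\in\mathbb R^K$ be the batch average of $X_j$ times the residual. The score of variable $j$ is the median, over pairs of batches, of $\langle\hat\gamma_j,\hat\gamma_j'\rangle$. Replace $T$ by its union with the $S$ variables of highest score. After the last round, return

$$\hat d^{\,\rm poly}(x)\in\arg\max_k\hat F_{T,k}(x).$$

This is a block form of simultaneous matching pursuit [20], except that the usual squared norm is replaced by a product across independent batches. The noise in the score is then of order $\sqrt K$, rather than $K$, times the noise variance of one coordinate. The same scale is familiar from Gaussian multi-task support recovery [10].

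## 3. Theoretical properties

### 3.1. Value reduction bounds

We first describe the error of the pilots. The notation $M_k$ refers to column $k$ of a matrix $M$.

**Lemma 2.** *Assume (i)–(iv) and $K\nu L^3\le cn$. The following hold with probability at least $1-Ce^{-L}$.*

*(a) The pairwise pilot satisfies $\max_k\|\beta_k-\beta_1-\tilde\beta_k\|_1\le Cs\lambda$.*

*(b) If $\nu=S$, the shared pilot satisfies $B^*-\tilde B=M+W$, where*

$$\sum_{k=1}^K\|M_k\|_1^2\le CS^2\lambda^2,\qquad P_X(\|W^\top X\|_\infty>u)\le CH/u^2\quad\text{for all }u\ge16\eta.$$

When $S=s$, the bound on the whole sum in (b) is of the same order as the bound that (a) gives for one term. The next theorem needs no margin assumption.

**Theorem 1.** *Assume (i)–(iv) and $K\nu L^3\le cn$, and fix $t\in[C_3H^{1/4},1]$. With probability at least $1-\delta$,*

$$V(d_0)-V(\hat d_t)\le C\Big\{tG(t)+\frac{L^3}{t^3}\Big(\frac{K\nu}{n}\Big)^2\Big\}.\tag{3.1}$$

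*On the same event, the rule $\tilde d$ given by the uncorrected pairwise pilot satisfies*

$$V(d_0)-V(\tilde d)\le Cs\lambda\,G(Cs\lambda).\tag{3.2}$$

**Remark 1.** Theorem 3 of [17] assumes a linear main effect and an upper eigenvalue bound, and its dependence on $1/\delta$ is polynomial. Theorem 1 needs neither assumption, and its dependence on $1/\delta$ is polylogarithmic. It does require a bounded conditional second moment and population compatibility, so neither set of assumptions contains the other.

### 3.2. Minimax optimality

**Assumption (M).** For some $\alpha\ge0$ and $C_0\ge1$, we have $G(t)\le w(t):=\min\{1,C_0t^\alpha\}$ for all $t>0$.

The case $\alpha=0$ imposes no restriction. The pairwise generalized margin condition of [17], with constant $C_{\rm g}$, implies (M) with $C_0=\max\{1,\binom K2C_{\rm g}(K/2)^\alpha\}$. Since this grows with $K$, we give bounds that are uniform in $C_0$. Define

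$$t_n=\max\big\{t\le s\sqrt{K/n}:\ w(t)t^4\le(K\nu/n)^2\big\},\qquad \psi_n=t_nw(t_n).$$

For fixed $C_0$ and $K\nu\le n$, the quantity $\psi_n$ has the order (1.2).

**Theorem 2.** *(a) Assume (i)–(iv), (M) and $K\nu L^3\le cn$. One of the rules in Theorem 1, chosen from the parameters in these assumptions, satisfies with probability at least $1-\delta$*

$$V(d_0)-V(\hat d)\le CL^{3(1+\alpha)/4}\psi_n.$$

*(b) There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $p\ge n^3$, $s\ge\log^2n$ and $K\nu\log n\le n$. For every possibly randomized procedure $\hat d$, some distribution satisfying (i)–(iv) and (M), with $\pi\equiv1/K$, $\sigma=2$ and $\phi=1/2$, has*

$$P\Big(V(d_0)-V(\hat d)\ge\frac{\psi_n}{8(\log n)^{2+2\alpha}}\Big)\ge\frac14.$$

**Remark 2.** Suppose $s\ge K$ and $C_0$ is fixed. Ignoring logarithms, the sample sizes for a fixed small value reduction are as follows.

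| Prescriptive variables | From (1.1) | From (1.2) |
|---|---|---|
| $S=s$ | $K^2s$ | $Ks$ |
| $s\le S\le s\sqrt K$ | $K^2s$ | $KS$ |
| $S\ge s\sqrt K$ | $K^2s$ | $K^{3/2}s$ |

In the first row, choosing among $K$ treatments needs no more patients per treatment than choosing between two. Part (b) applies to all rules, linear or not, and its distributions satisfy the stronger design condition $\Sigma\succeq I/4$.

### 3.3. Value reduction in polynomial time

**Theorem 3.** *Assume (i)–(iii), $S^2L^5\le cn$, and*

$$\phi^2\|v\|_2^2\le v^\top\Sigma v\le\rho\|v\|_2^2\qquad\text{whenever }\|v\|_0\le(r_0+1)S.\tag{3.3}$$

*With probability at least $1-\delta$, for all $t\in(0,1]$,*

$$V(d_0)-V(\hat d^{\,\rm poly})\le tG(t)+\frac{CK^{3/2}SL^2}{nt}.$$

*Under (M), the value reduction is therefore at most $CC_0^{1/(2+\alpha)}(K^{3/2}SL^2/n)^{(1+\alpha)/(2+\alpha)}$.*

**Remark 3.** When $S\asymp s$, this gains a factor $\sqrt K$ in sample size, up to logarithms, over bounds obtained from total squared error. The procedure does not use $\alpha$ or $C_0$.

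## 4. Discussion

The difficulty of choosing among many treatments is governed by $\min\{S,s\sqrt K\}$. A good rule can be learned from far fewer patients than are needed to make the total squared error of the contrasts small.

Several questions remain. The two sides of Theorem 2 differ by logarithmic factors. The lower bound uses $p\ge n^3$ and no upper eigenvalue restriction, and it concerns (M) rather than the stronger pairwise margin condition. The optimal procedure uses the sparsity and margin parameters. Finally, we do not know whether its rate can be attained in polynomial time.

## 5. Appendix

### Proof of Lemma 1

Put $\tau=\sqrt{\mathsf v/z}$. By (2.3), the conditional second moments of the terms sum to at most $\mathsf v$. Clipping changes the total mean by at most $\mathsf v/\tau$. By Bernstein's inequality, the clipped sum is within $\sqrt{2\mathsf vz}+4\tau z/3$ of its mean with probability at least $1-2e^{-z}$. The two errors total at most $4\sqrt{\mathsf vz}$. □

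### Proof of Lemma 2

We use a version of the margin bound of [19]. Let $P_n$ be the empirical distribution of the covariates in one subsample.

**Lemma 3.** *Under (i), with probability at least $1-e^{-L}$, for all $v\in\mathbb R^p$ and $u>0$,*

$$P(|X^\top v|>u)\le2P_n(|X^\top v|>u/4)+\frac{CL^2\|v\|_1^2}{nu^2}.\tag{5.1}$$

*Proof.* We may assume $\|v\|_1=1$ and $n^{-1/2}\le u<1$. Choose a power of two $z$ with $z\le u<2z$. Let $\mathcal N_z$ be the set of averages of $J=\lceil96L/z^2\rceil$ signed coordinate vectors.

Draw $v'\in\mathcal N_z$ by averaging independent signed coordinate vectors with mean $v$. For each $x\in[-1,1]^p$, Hoeffding's inequality shows that $|x^\top(v'-v)|>z/4$ with probability at most $2e^{-3L}$. Hence some $v'$ satisfies

$$(P+P_n)(|X^\top(v'-v)|>z/4)\le1/n.$$

For a fixed event $\mathcal E$, Chernoff's inequality gives $P(\mathcal E)\le2P_n(\mathcal E)+8y/n_1$ with probability at least $1-e^{-y}$. Apply it to all events $\{|X^\top v'|>3z/4\}$ with $v'\in\mathcal N_z$, for all the dyadic values $z$, taking $y=J\log(2p)+2L$. Passing from $v$ to $v'$ and back proves (5.1), since $z/2>u/4$. □

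Now take the event of Lemma 3 for both $I_1$ and $I_2$. Multiply (5.1) by $2u$ and integrate over $[n^{-1/2}\|v\|_1,\|v\|_1]$. This gives

$$v^\top\Sigma v\le32P_n(X^\top v)^2+CL^3\|v\|_1^2/n.$$

By (iv) and the sample size condition,

$$\|v\|_1^2\le C\|v\|_0\,P_n(X^\top v)^2\qquad\text{whenever }\|v\|_0\le2\nu.\tag{5.2}$$

*Part (a).* Lemma 1 and a union bound give $\|\hat b_{\cdot k}-\hat\Sigma(\beta_k-\beta_1)\|_\infty\le C\lambda$ for all $k$. Thus $v=\beta_k-\beta_1-\tilde\beta_k$ is $2s$-sparse and satisfies $\|\hat\Sigma v\|_\infty\le C\lambda$. By (5.2),

$$\|v\|_1^2\le Cs\,v^\top\hat\Sigma v\le Cs\lambda\|v\|_1.$$

*Part (b).* Fix a set $T^*$ of size $S$ containing the nonzero rows of $B^*$. By (5.2), $\hat\Sigma_{TT}$ is invertible whenever $|T|=S$. Also, for $\|x\|_\infty\le1$,

$$\sum_ia_{T,i}(x)^2=\frac1{n_1}\sup_{v\ne0,\ \operatorname{supp}v\subseteq T}\frac{(x^\top v)^2}{v^\top\hat\Sigma v}\le\frac{C|T|}n.\tag{5.3}$$

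Moreover, $\sum_ia_{T^*,i}(x)F(X_i)=F(x)$. Apply Lemma 1 to every treatment and every covariate value in $I_2$. For large $C_1$, we get $B^*\in\mathcal C_{T^*}$ except with probability $2nKe^{-3L}$.

The separating matrices depend only on $I_1$ and the covariates of $I_2$. There are at most $e^{2SL}$ of them. By Lemma 1, except with probability $2e^{-SL}$, every test statistic is within $r/2$ of $\langle\Gamma,\mathbb XB^*\rangle$. Then $T^*$ wins each test in which it takes part. So $\hat T$ exists, and it was not tested against $T^*$.

Consequently there are $B_1\in\mathcal C_{T^*}$ and $B_2\in\mathcal C_{\hat T}$ with $\|\mathbb X(B_1-B_2)\|_F\le r$. Set

$$M=B_1-B_2,\qquad W=(B^*-B_1)+(B_2-\tilde B).$$

Each has at most $2S$ nonzero rows. By (5.2) on $I_2$,

$$\sum_k\|M_k\|_1^2\le CSr^2/n_1\le CS^2\lambda^2.$$

The definition of the sets gives $|X_i^\top W_k|\le4\eta$ for all $i\in I_2$ and all $k$. Hence (5.2) gives $\|W_k\|_1^2\le CS^2\lambda^2$. For $u\ge16\eta$, the empirical term in (5.1) vanishes when $v=W_k$. Summing over $k$,

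$$P_X(\|W^\top X\|_\infty>u)\le\frac{CKL^2S^2\lambda^2}{nu^2}=\frac{CH}{u^2}.\qquad\square$$

### Proof of Theorem 1

Work on the event of Lemma 2. Inequality (3.2) follows from part (a) and (2.1).

For the shared pilot, take $M,W$ from part (b). For the pairwise pilot, put $W=0$ and $M_k=\beta_k-\beta_1-\tilde\beta_k$. In both cases $\sum_k\|M_k\|_1^2\le C\nu^2\lambda^2$, and $(\tilde B+M+W)^\top x$ equals $(Q_k(x))_k$ up to a common shift.

*A good candidate exists.* If $\|M_k\|_1\le t/4$, set $D_k=0$. Otherwise set

$$D_k=\lceil256L\|M_k\|_1^2/t^2\rceil,\qquad b_k=\frac{t\sqrt{D_k}}{16\sqrt L}\ge\|M_k\|_1.$$

Then $\sum_kD_k\le512L\sum_k\|M_k\|_1^2/t^2$, so $\sum_kD_k\le D$ for large $C_2$. Draw the signed coordinate vectors in (2.5) independently with mean $M_k/b_k$. For each $x$, Hoeffding's inequality gives

$$\max_k|x^\top(v_k-M_k)|\le t/4\tag{5.4}$$

except with probability $2Ke^{-8L}$.

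Let $d$ be the resulting rule, and put $\zeta(x)=\|W^\top x\|_\infty$. Where (5.4) holds, (2.1) gives

$$r_d(x)\le t\,\mathbb I(\Delta(x)\le t)+4\zeta(x)\mathbb I(\zeta(x)>t/4).$$

Everywhere, $r_d(x)\le2\sigma$. For the shared pilot and large $C_3$, we have $t/4\ge16\eta$. Integrating the tail bound in Lemma 2 then gives $E[\zeta\mathbb I(\zeta>t/4)]\le CH/t$. Since $Ke^{-8L}\le H$, averaging over the correction yields a candidate $d^\circ$ with

$$\mathcal R(d^\circ)\le tG(t)+CH/t.\tag{5.5}$$

This finishes the proof if $D=0$.

*Selection.* Suppose $D\ge1$, and condition on $I_1$ and $I_2$. The blocks are nonempty, because $DL/n\le CH/t^2\le C\sqrt H$ is small. If $d(x)\ne d'(x)$ and $\Delta(x)>t$, one of the two rules loses more than $t$ at $x$. By (2.3),

$$E(Y_{d'(X)}-Y_{d(X)})^2\le CK\Big\{G(t)+\frac{\mathcal R(d)+\mathcal R(d')}t\Big\}.$$

Each block mean is within two of its standard deviations of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance except with probability $e^{-3DL}$. Take a union bound over at most $e^{2DL}$ pairs. Except with probability $e^{-L}$, all pairs satisfy

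$$\begin{aligned}|\hat V(d',d)-\mathcal R(d)+\mathcal R(d')|&\le C\lambda\sqrt{D\{G(t)+(\mathcal R(d)+\mathcal R(d'))/t\}}\\&\le\tfrac14\{\mathcal R(d)+\mathcal R(d')\}+\epsilon,\end{aligned}$$

where $\epsilon=tG(t)+CD\lambda^2/t$. By (2.6),

$$\tfrac34\mathcal R(\hat d_t)-\tfrac54\mathcal R(d^\circ)-\epsilon\le\hat V(d^\circ,\hat d_t)\le\max_{d'}\hat V(d',d^\circ)\le\tfrac54\mathcal R(d^\circ)+\epsilon.$$

Now use (5.5), $t\le1$ and $D\lambda^2\le C_2H/t^2$. The total failure probability is $Ce^{-L}\le\delta$, because the sample size condition makes $n$ large. □

### Proof of Theorem 2

*Part (a).* Note that $w(at)\le a^\alpha w(t)$ for $a\ge1$. If $t_n=s\sqrt{K/n}$, apply (3.2).

Otherwise $w(t_n)t_n^4=H/L^3$. Put $t=C_3L^{3/4}t_n$, so that $t\ge C_3H^{1/4}$. If $t\le1$, both terms in (3.1) are at most $CL^{3(1+\alpha)/4}\psi_n$. If $t>1$, then $L^{3(1+\alpha)/4}\psi_n\ge c$, and the claim follows from $\mathcal R\le2\sigma$.

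*Part (b).* We use Assouad's method [21], and hide a sparse signal by the second moment method as in [5, 9]. The additional device is independent rounding across treatments. It lets one variable serve many treatments without becoming detectable. In this proof all constants are absolute, and every $o(1)$ is uniform in the other parameters.

**Step 1: parameters.** Write $\ell=\log n$ and $\lambda_0=\sqrt{K/n}$. Replacing $\nu$ by $\min(\nu,s^2)$ does not change $t_n$, so assume $\nu\le s^2$. Then

$$\nu\lambda_0^2\le t_n^2\le\min(1,s^2\lambda_0^2).$$

Let $J$ and $a$ be the largest powers of two not exceeding, respectively,

$$\max\Big\{1,\frac{\nu^2}{4s^2}\Big\}\qquad\text{and}\qquad\max\Big\{1,\frac{s^2\lambda_0^2}{t_n^2\ell^2}\Big\}.$$

Set

$$N=Ja,\qquad t=t_n/\ell^2,\qquad w_0=w(t)/2,\qquad\mu=64t\sqrt a/s.$$

The definitions give, for large $n$,

$$\begin{gathered}J\le K-1,\qquad s\sqrt J\le\nu,\qquad a\le s/\ell^2,\qquad\mu\le64\lambda_0/\ell^2,\\ \frac{w(t_n)t_n^2}{16\lambda_0^2\ell^2}\le\frac{\nu^2\lambda_0^2}{16t_n^2\ell^2}\le N\le\frac\nu4.\end{gathered}\tag{5.6}$$

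**Step 2: a prior on the coefficients.** Assign each $i\le N$ to a treatment $k(i)\le J$, with $a$ indices per treatment. Draw $\omega$ uniformly from $\{0,1\}^N$. Let $U$ be an $N\times N$ Hadamard matrix. For $k\le J$, define

$$h_k=\big(4t\omega_i\mathbb I(k(i)=k)\big)_{i\le N},\qquad\bar u_{\cdot k}=U^\top h_k/N.$$

Then $U\bar u_{\cdot k}=h_k$ and $\|\bar u_{\cdot k}\|_2\le4t\sqrt{a/N}$. By the Cauchy–Schwarz inequality,

$$\|\bar u_{\cdot k}\|_1\le\mu s/16,\qquad\sum_{g\le N}\|\bar u_{g\cdot}\|_2\le4t\sqrt N\le\mu\nu/16.$$

Put $m_g=\lceil\|\bar u_{g\cdot}\|_2/\mu\rceil$, so that $\sum_gm_g\le\nu/2$. Indices with $m_g=0$ receive no coefficients below.

Independently round each $\bar u_{gk}$ to one of its adjacent multiples of $\mu$, preserving its mean. Call the result $u_{gk}$. Independently choose uniform subsets $\mathcal A_{gk}\subseteq\{1,\dots,m_g\}$ of sizes $|u_{gk}|/\mu$. These sizes are at most $m_g$.

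Label one covariate $0$, and label others by triples $(g,j,c)$ with $g\le N$, $j\le\nu$ and $c\le n$. This is possible because $p\ge n^3$. For $j\le m_g$, draw $c_{gj}$ uniformly from $\{1,\dots,n\}$, independently of everything else. Define $v_k\in\mathbb R^{p-1}$ to have entry $\mu\operatorname{sign}(\bar u_{gk})$ at $(g,j,c_{gj})$ for $j\in\mathcal A_{gk}$, and zero elsewhere. Put $v_k=0$ for $k>J$.

Call the draw *good* if, for all $k\le J$,

$$\|v_k\|_0\le s/4,\qquad\|Uu_{\cdot k}-h_k\|_\infty\le t/2.$$

Given $\omega$, the count $\|v_k\|_0=\sum_g|u_{gk}|/\mu$ has mean and variance at most $s/16$, and its centered summands are bounded by one. Each coordinate of $Uu_{\cdot k}-h_k$ is a sum of independent centered terms bounded by $\mu\le64t/\ell^2$. Its variance is at most $\mu^2s/16\le256t^2/\ell^2$. Bernstein's inequality and a union bound show that the draw is good with probability $1-o(1)$.

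**Step 3: the distributions.** Treatments are uniform and independent of $X$. Write $x=(x_0,\xi)$ and set

$$Q_K(x)=2x_0,\qquad Q_k(x)=\xi^\top v_k\quad(k<K).$$

There are two kinds of patient.

- A *difficult* patient has $X=x^{(i)}$, with probability $w_0/N$ for each $i\le N$. Here $x^{(i)}_0=t$, coordinate $(g,j,c)$ equals $U_{ig}$, and unlabelled coordinates are zero. The outcome is normal with mean $Q_A(X)$ and variance one.
- An *easy* patient occurs with probability $1-w_0$. Here $X_0=1$, and $\xi$ is uniform on $\{\pm1\}^{p-1}$ conditioned on $\Omega=\{\max_k|\xi^\top v_k|\le1\}$. The outcome is $2$ if $A=K$. Otherwise it is a sign with mean $\xi^\top v_A$.

For every draw, $\|v_k\|_2^2\le\nu\mu^2\le C\ell^{-4}$. Under the uniform law, Hoeffding's inequality therefore gives $P(\Omega^c)\le2Ke^{-c\ell^4}$. The fourth moment bound for Rademacher sums and the Cauchy–Schwarz inequality give

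$$E(z^\top X)^2\ge\tfrac12\big(1-\sqrt{3P(\Omega^c)}\big)\|z\|_2^2\ge\tfrac14\|z\|_2^2.$$

Thus (i) and (iv) hold. For a good draw, (ii) and (iii) hold as well. Indeed, at most $1+\nu/2\le S$ variables are used, and each contrast uses at most $1+s/2\le s$.

For $k\le J$, we have $Q_k(x^{(i)})=(Uu_{\cdot k})_i$. So for a good draw, the best treatment at $x^{(i)}$ is $k(i)$ if $\omega_i=1$ and $K$ if $\omega_i=0$. The gap there is at least $t$. At easy patients it is at least one. Hence (M) holds.

**Step 4: easy patients are uninformative.** Put $n_*=\lceil2nw_0/(NK)+\ell^2\rceil$. For each pair $(i,k)$, draw $n_*$ independent outcomes from the law at $(x^{(i)},k)$. Let difficult patients take their outcomes in order from this table. By Bernstein's inequality, no cell runs out with probability $1-o(1)$.

Multiplying the cell means of treatments $k\le J$ by $U^\top/N$ gives a sufficient statistic for the table. Given $u$, its entries are independent, with

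$$y_{gk}\sim\mathcal N(u_{gk},\varsigma^2),\qquad\varsigma^2=1/(Nn_*).$$

By (5.6) and $N\le n/K$,

$$t^2n_*\le C/\ell^2,\qquad\mu^2/\varsigma^2\le C/\ell^2.\tag{5.7}$$

Condition on $\omega$, the table, and the indices, covariates and treatments of the difficult patients. The $u_{gk}$ remain independent. With probability $1-o(1)$, every pair with $|\bar u_{gk}|<\mu$ has $|y_{gk}|\le\mu+3\varsigma\sqrt\ell$. On this event, by (5.7), the likelihood ratio of the nonzero rounded value to zero is at most $2$. Its posterior probability is therefore at most $2|\bar u_{gk}|/\mu$.

Put $q_{gk}=|\bar u_{gk}|/(\mu m_g)$, so that $\sum_kq_{gk}^2\le1$. For every $I\subseteq\{1,\dots,m_g\}$, the posterior satisfies

$$P(I\subseteq\mathcal A_{gk})\le(2q_{gk})^{|I|}.\tag{5.8}$$

If $|\bar u_{gk}|<\mu$, this follows from the preceding paragraph and $|\mathcal A_{gk}|\le1$. Otherwise it follows from $|\mathcal A_{gk}|\le2|\bar u_{gk}|/\mu$.

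Let $P_0$ be the law of an easy patient when $v=0$. The actual density relative to $P_0$ is $\Lambda_v\mathbb I_\Omega/P(\Omega)$, where $\Lambda_v=1+R\xi^\top v_A$. By the Cauchy–Schwarz inequality, it differs from $\Lambda_v$ in $L_1(P_0)$ by at most $C\sqrt{P(\Omega^c)}=o(1/n)$. Replacing it by $\Lambda_v$ for every easy patient thus changes the joint density by $o(1)$ in $L_1$.

Let $\bar\Lambda$ be the posterior average of the resulting product. It has mean one under the product of the $P_0$. Also $E_0\Lambda_v\Lambda_{v'}=1+K^{-1}\sum_kv_k^\top v_k'$. For independent posterior draws $v,v'$, put $\mathcal I_g=\{j\le m_g:c_{gj}=c_{gj}'\}$. Then

$$\sum_kv_k^\top v_k'=\mu^2\sum_{g,k}|\mathcal A_{gk}\cap\mathcal A_{gk}'\cap\mathcal I_g|.$$

Given the $\mathcal I_g$, these summands are independent. By (5.8),

$$Ee^{|\mathcal A_{gk}\cap\mathcal A_{gk}'\cap\mathcal I_g|}=\sum_{I\subseteq\mathcal I_g}(e-1)^{|I|}P(I\subseteq\mathcal A_{gk})^2\le e^{7q_{gk}^2|\mathcal I_g|}.$$

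Since $n\mu^2/K\le1$, we obtain

$$E_0\bar\Lambda^2\le Ee^{7\sum_g|\mathcal I_g|}\le(1+e^7/n)^\nu=1+o(1).$$

Thus $E_0|\bar\Lambda-1|=o(1)$. Up to $o(1)$ in total variation, jointly with $\omega$, the whole sample can be generated from $y$ alone.

**Step 5: difficult patients do not reveal $\omega$.** Let $p_z$ be the density of $y_{gk}$ given $\bar u_{gk}=z$, averaged over the rounding. Between adjacent multiples of $\mu$, it interpolates linearly between two normal densities. Convexity of $x\mapsto1/x$ and (5.7) give

$$\int\frac{(\partial_zp_z)^2}{p_z}\le\frac{e^{\mu^2/\varsigma^2}-1}{\mu^2}\le\frac2{\varsigma^2}.$$

Integrating in $z$ yields $\|\sqrt{p_z}-\sqrt{p_{z'}}\|_2\le|z-z'|/\varsigma$.

Changing one bit of $\omega$ changes $N$ entries of $\bar u$, each by $4t/N$. The squared Hellinger distance between the two laws of $y$ is therefore at most $16t^2n_*=o(1)$. By Step 4, each estimate $\hat\omega_i=\mathbb I(\hat d(x^{(i)})\ne K)$ is wrong with probability at least $1/2-o(1)$.

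It follows that at least $N/4$ estimates are wrong with probability at least $1/3-o(1)$. For a good draw, each wrong estimate costs at least $tw_0/N$. Hence, for some good draw, with probability at least $1/4$,

$$\mathcal R(\hat d)\ge tw(t)/8\ge\psi_n/(8\ell^{2+2\alpha}).\qquad\square$$

### Proof of Theorem 3

For any one batch, and for $I_1$, Hoeffding's inequality bounds all entries of $\hat\Sigma-\Sigma$ by $C\sqrt{L/b}$, except with probability $e^{-L}$. Here $\hat\Sigma$ is the corresponding Gram matrix. Since $S^2L^5\le cn$, this implies

$$\tfrac12v^\top\Sigma v\le v^\top\hat\Sigma v\le2v^\top\Sigma v\qquad(\|v\|_0\le(r_0+1)S).\tag{5.9}$$

*Accuracy of the scores.* Condition on the current set $T$. Let $B_T$ be the population least squares coefficients using $T$, and define

$$Z=(B^*-B_T)^\top X,\qquad\mathcal E(T)=E\|Z\|_2^2,\qquad\gamma_j=E[X_jZ].$$

Then $\gamma_j=0$ for $j\in T$. In a fresh batch, let $x_j$ be column $j$ of the design and $\Pi$ the projection onto the columns in $T$. Let $\mathbb Z$ have rows $Z_i^\top$. We can write $\hat\gamma_j=\gamma_j+\theta_j+\varepsilon_j$, where

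$$\theta_j=(\mathbb Z^\top x_j/b-\gamma_j)-\mathbb Z^\top\Pi x_j/b.$$

Given the covariates, $\varepsilon_j$ is centered. By (2.3) and $\|(I-\Pi)x_j\|_2^2\le b$, its covariance is at most $(\kappa K/b)I$.

The first part of $\theta_j$ has expected squared norm at most $\mathcal E(T)/b$. Under (5.9), the second has squared norm at most

$$\|\Pi\mathbb Z\|_F^2/b\le2\phi^{-2}\sum_{l\in T}\|\mathbb Z^\top x_l/b\|_2^2.$$

The right side has expectation at most $C|T|\mathcal E(T)/b$.

For two independent batches, conditionally on their covariates,

$$E\langle\varepsilon_j,\varepsilon_j'\rangle^2\le CK^3/b^2,\qquad E\langle\gamma_j+\theta_j,\varepsilon_j'\rangle^2\le CK\|\gamma_j+\theta_j\|_2^2/b.$$

Expand $\langle\hat\gamma_j,\hat\gamma_j'\rangle$ and apply Markov's and Young's inequalities. With probability at least $3/4$,

$$\big|\langle\hat\gamma_j,\hat\gamma_j'\rangle-\|\gamma_j\|_2^2\big|\le\tfrac12\|\gamma_j\|_2^2+\zeta,\qquad\zeta=C\frac{(|T|+1)\mathcal E(T)+K^{3/2}}b.$$

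The medians obey this bound for all variables and all rounds, except with probability $r_0pe^{-3L}\le Ce^{-L}$.

*Progress in one round.* Let $T^*$ have size $S$ and contain the nonzero rows of $B^*$. By the Cauchy–Schwarz inequality and (3.3),

$$\mathcal E(T)=\sum_{j\in T^*}\langle\gamma_j,(B^*-B_T)_{j\cdot}\rangle\le\Big(\sum_{j\in T^*}\|\gamma_j\|_2^2\Big)^{1/2}\frac{\sqrt{\mathcal E(T)}}\phi.$$

The set $I$ of the $S$ highest scores has total score at least that of $T^*$. Therefore

$$\sum_{j\in I}\|\gamma_j\|_2^2\ge\{\phi^2\mathcal E(T)-4S\zeta\}/3.$$

Adding $\gamma_j/\rho$ to row $j$ of $B_T$, for $j\in I$, reduces the squared error by at least $\rho^{-1}\sum_{j\in I}\|\gamma_j\|_2^2$. Since $S(|T|+1)/b$ is small,

$$\mathcal E(T\cup I)\le\Big(1-\frac{\phi^2}{4\rho}\Big)\mathcal E(T)+\frac{CSK^{3/2}}b.$$

As $\mathcal E(\emptyset)\le K\sigma^2$, the final set satisfies $\mathcal E(T)\le CK^{3/2}SL^2/n$.

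*The final fit.* This set is independent of $I_1$. Let $\bar B$ be the least squares coefficients of $F(X_i)$ on $X_{i,T}$ in $I_1$. Applying (5.9) twice gives

$$E_X\|(\bar B-B^*)^\top X\|_2^2\le4\mathcal E(T).$$

Inequality (5.3) holds by (3.3) and (5.9), and $\sum_ia_{T,i}(x)F(X_i)=\bar B^\top x$. Thus Lemma 1 gives, for each $x$,

$$\|\hat F_T(x)-\bar B^\top x\|_\infty^2\le C|T|\lambda^2\le CKSL^2/n,$$

except with probability $2Ke^{-3L}$. By Fubini's theorem and Markov's inequality, the exceptional values of $x$ have mass at most $2/n$, except with probability $e^{-L}$. Use $r_d\le2\sigma$ on those values and (2.2) elsewhere. This proves the first claim.

Under (M), take $t=\{K^{3/2}SL^2/(C_0n)\}^{1/(2+\alpha)}$. If this exceeds one, the second claim follows from $\mathcal R\le2\sigma$. □
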